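\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\Szero}{S^{(0)}}
\newcommand{\co}{\operatorname{co}}
\newcommand{\cco}{\overline{\operatorname{co}}}
\newcommand{\cone}{\operatorname{cone}}
\newcommand{\scal}[2]{\langle #1 \mid #2 \rangle}

\title{What Does It Take to Characterize Capra-Convex Sets?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
  A set is Capra-convex when its indicator function coincides with its
  biconjugate for the constant along primal rays (Capra) coupling.
  Chancelier, De~Lara, Le~Franc and Rakotomandimby have characterized these
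  sets by means of the calculus of one-sided linear couplings and the
  Fenchel--Moreau theorem. This paper gives a short proof of their theorem,
  for every source norm and every set, directly from the definitions.
  No duality, separation or projection theorem is invoked. Their role is
  played by the expansion of one square, as in the classical analysis of the
  perceptron.
\end{abstract}

\noindent{\small\textbf{Keywords}\quad
Capra-convex set; Abstract convexity; Radial projection; Perceptron}

\section{Introduction}
\label{sec:introduction}

Abstract convexity studies what remains of convex duality when the scalar
product gives way to another coupling~\cite{Singer}. The Capra coupling, which
only sees the direction of its first argument, was introduced by Chancelier and
De~Lara to deal with sparsity: they proved that, in the Euclidean case, the
$\ell_0$ pseudonorm is convex in the resulting sense~\cite{CD}. With Le~Franc
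and Rakotomandimby, they later turned from functions to sets, and described all
Capra-convex subsets of~$\RR^n$~\cite[Theorem~2.3]{CDLR}. Their proof, the only
one that we know of, transfers the problem to the Fenchel conjugacy, where the
Fenchel--Moreau theorem settles it. This raises a question:
\begin{center}
  can Capra-convex sets be characterized from the definitions alone?
\end{center}

They can, in a few lines, because normalized vectors form a bounded set.
This allows the use of an averaging argument that is well known in other fields.
It goes back to Blackwell's approachability theorem~\cite{Blackwell} and to
Novikoff's analysis of the perceptron~\cite{Novikoff}, and the recursion that we
use is a form of Welling's herding~\cite{Welling,BLO}. The same idea yields
approximate Carath\'eodory theorems~\cite{BHR,MPVW} and, closest to our purpose,
a separation theorem for bounded convex sets~\cite[\S4]{MNPY}. Thus, neither the
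statements nor the recursion below are new. Our contribution is to notice that
finiteness of the Capra-biconjugate is exactly what keeps the recursion running,
and that the characterization follows at once.

The paper is organized as follows. First, we fix notation in the rest
of~\S\ref{sec:introduction}. Second, we state the characterization and compare
the two proofs in~\S\ref{sec:sets}. Third, we illustrate the argument
in~\S\ref{sec:examples}. Proofs are gathered in Appendix~\ref{sec:proofs}; that
of the main theorem is entirely contained in~\S\ref{sec:proof_main}.

\subsection{Convex hulls and cones}

We write $\scal{\cdot}{\cdot}$ for the scalar product of~$\RR^n$ and $|\cdot|$
for the Euclidean norm, and we agree that $\sup\emptyset=-\infty$ and
$\inf\emptyset=+\infty$. Given $X\subseteq\RR^n$, the \emph{indicator
function}~$\iota_X$ equals~$0$ on~$X$ and $+\infty$ elsewhere. The smallest
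convex set and the smallest closed convex set containing~$X$ are $\co(X)$
and~$\cco(X)$. A \emph{cone} is a set stable under multiplication by every
$\lambda>0$; it may be nonconvex, and it may miss the origin. We put
$\cone(X)=\{\lambda x : \lambda>0,\ x\in X\}$. A cone~$K$ is \emph{pointed}
when $K\cap(-K)\subseteq\{0\}$.

\subsection{Background on the Capra conjugacy}
\label{sec:background}

Throughout, $\|\cdot\|$ is an arbitrary norm on~$\RR^n$, called the \emph{source
norm}, with unit sphere~$S$ and closed unit ball~$B$. We set $\Szero=S\cup\{0\}$,
and we let $D<+\infty$ be the Euclidean diameter of~$B$.

The \emph{radial projection}~$\varrho$ is given by $\varrho(x)=x/\|x\|$ for
$x\neq0$, and $\varrho(0)=0$. Its range is~$\Szero$, and
$\varrho(x)=\varrho(x')$ holds exactly when $x'=\lambda x$ for some $\lambda>0$.
Hence, the preimage of any set under~$\varrho$ is a cone, and
\begin{equation}
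  \label{eq:cones}
  K=\varrho^{-1}\bigl(\varrho(K)\bigr)
  \quad\text{and}\quad
  \varrho(K)=K\cap\Szero ,
  \qquad\text{for every cone } K .
\end{equation}

\begin{definition}[\cite{CD,CDLR}]
  \label{de:capra}
  The \emph{Capra coupling} is $c(x,y)=\scal{\varrho(x)}{y}$. The conjugate and
  the biconjugate of a function $f\colon\RR^n\to[-\infty,+\infty]$ are
  \[
    f^{c}(y)=\sup_{x\in\RR^n}\bigl(c(x,y)-f(x)\bigr) ,
    \qquad
    f^{cc'}(x)=\sup_{y\in\RR^n}\bigl(c(x,y)-f^{c}(y)\bigr) .
  \]
  A set $K\subseteq\RR^n$ is \emph{Capra-convex} when $\iota_K^{cc'}=\iota_K$.
\end{definition}

\section{Capra-convex sets by averaging}
\label{sec:sets}

We state the results in~\S\ref{sec:results}. Then, in~\S\ref{sec:comparison}, we
explain which parts of the original proof are no longer needed.

\subsection{The characterization and its corollaries}
\label{sec:results}

Here is the main theorem of~\cite{CDLR}, in its original generality.

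\begin{theorem}[{\cite[Theorem~2.3]{CDLR}}]
  \label{th:main}
  For every source norm on~$\RR^n$ and every set $K\subseteq\RR^n$,
  \begin{equation}
    \label{eq:main}
    K \text{ is Capra-convex}
    \iff
    K \text{ is a cone and }
    \varrho(K)=\cco\bigl(\varrho(K)\bigr)\cap\Szero .
  \end{equation}
\end{theorem}

The idea of the proof is the following. Suppose that $\iota_K^{cc'}(x)<+\infty$.
Then, wherever one stands in~$\RR^n$, some step of the form $\varrho(x)-a$, with
$a\in\varrho(K)$, raises the squared distance to the origin by at most a fixed
constant. After $k$ such steps, one is at distance $O(\sqrt{k})$, so that the
average step tends to zero. In other words, $\varrho(x)$ is a limit of averages
of points of~$\varrho(K)$.

The practical criteria of~\cite{CDLR} also have short proofs, which we include
for completeness.

\begin{corollary}[{\cite[Corollaries~2.4 and~2.5]{CDLR}}]
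  \label{co:rotund}
  Every Capra-convex set~$K$ satisfies
  \begin{equation}
    \label{eq:conditions}
    K \text{ is a cone},\qquad
    K\cup\{0\} \text{ is closed},\qquad
    0\in K \iff 0\in\cco\bigl(\varrho(K)\bigr) .
  \end{equation}
  The converse holds when $B$ is rotund, that is, when each point of~$S$ is an
  extreme point of~$B$.
\end{corollary}

\begin{corollary}[{\cite[Corollary~2.6]{CDLR}}]
  \label{co:convex}
  Every closed convex cone~$K$ is Capra-convex, and so is $K\setminus\{0\}$
  when $K$ is pointed.
\end{corollary}

\subsection{Relationship with the original proof and with separation}
\label{sec:comparison}

Both proofs identify $\iota_K^{cc'}$ as the indicator function of
$\varrho^{-1}\bigl(\cco(\varrho(K))\bigr)$. This formula comes from the proof
of~\cite[Lemma~A.1]{CDLR}, and it appears in~\cite{CD} for the level sets
of~$\ell_0$. The difference lies in how it is reached, and then used.

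In~\cite{CDLR}, four identities on one-sided linear couplings and support
functions, quoted from~\cite{CD} and~\cite{BC}, first turn $\iota_K^{cc'}$ into
a Fenchel biconjugate. The real work is then done by the Fenchel--Moreau theorem
for the indicator function of a closed convex set, that is, by the separation
theorem. To make this step self-contained in the usual way, one sets aside the
empty set, proves that a nearest point exists, derives its variational
inequality by a limiting argument, and dilates the resulting normal vector to
infinity. Finally, the two implications in~\eqref{eq:main} are established one
after the other, with a separate proposition for the cone
property~\cite[Proposition~2.2]{CDLR}.

In~\S\ref{sec:proof_main}, the Fenchel conjugacy does not appear, and the single
estimate~\eqref{eq:square} replaces the whole chain from nearest points to the
Fenchel--Moreau theorem. No extremum has to be attained, and no hyperplane is
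constructed. The origin and the empty set need no separate treatment. Both
implications, cone property included, are read off one equality between sets.

\begin{remark}
  Quoting the separation theorem would amount to quoting the substance of
  Theorem~\ref{th:main}, which in turn implies separation for compact sets.
  Indeed, let $X$ be nonempty, compact and convex, with $0\notin X$. The cone
  $K=\cone(X)$ is convex and misses the origin. As $\varrho(K)=\varrho(X)$ is
  compact, so is its convex hull~\cite[Corollary~2.30]{RW}, whence
  $\cco(\varrho(K))\subseteq K$. By~\eqref{eq:cones} and Theorem~\ref{th:main},
  $K$ is Capra-convex, so that $\iota_K^{cc'}(0)=+\infty$. Hence, some~$y$
  satisfies $\iota_K^{c}(y)<0$, and then $\scal{x}{y}<0$ for all $x\in X$.
\end{remark}

\section{Examples}
\label{sec:examples}

We run the argument on two planar cones in~\S\ref{sec:plane}, and we carry it
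beyond~$\RR^n$ in~\S\ref{sec:sequences}. Nothing in this section is used in the
proofs.

\subsection{Two cones with the $\ell_\infty$ source norm}
\label{sec:plane}

We take $x=0$ and $M>0$. The recursion of~\S\ref{sec:proof_main} then starts at
$y_0=0$ and reads $y_{k+1}=y_k-a_k$, where $a_k\in\varrho(K)$ must satisfy
$\scal{-a_k}{y_k}<M$. The two cones are borrowed from~\cite[\S3.1]{CDLR}.

\begin{itemize}
\item Let $K_1=\cone\{(1,0),(-1,1),(-1,-1)\}$. The successive choices $(1,0)$,
  $(-1,1)$, $(-1,-1)$, $(1,0)$ are admissible, and lead back to $y_4=0$. Thus,
  the origin is an average of points of~$\varrho(K_1)$. Since it lies
  outside~$K_1$, this cone is not Capra-convex.

\item Let $K_2=\cone\{(-1,0),(-1,1),(-1,-1)\}$. Whatever the choices, the first
  coordinate of~$y_k$ is~$k$, whereas~\eqref{eq:square} gives
  $|y_k|^2\leq k(2M+D^2)$. Thus, the recursion must halt at some~$y_k$ with no
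  admissible choice, and this vector certifies that
  $\iota_{K_2}^{cc'}(0)\geq M$.
\end{itemize}

\subsection{Finitely supported sequences}
\label{sec:sequences}

The proof in~\S\ref{sec:proof_main} uses the finite dimension only through
$D<+\infty$. Therefore, it establishes Theorem~\ref{th:main}, without change, in
any real inner product space, complete or not, provided that $B$ is bounded
for~$|\cdot|$ and that closures are taken for~$|\cdot|$.

An example is the space of finitely supported real sequences, on which $\ell_0$
is finite, with the usual scalar product and an $\ell_p$ source norm,
$1\leq p\leq2$. For this space paired with itself, the Fenchel--Moreau theorem
is false. Indeed, no nonzero finitely supported sequence is orthogonal to the
closed hyperplane $H=\{x:\sum_{j\geq1}x_j/j=0\}$, so that the Fenchel
biconjugate of~$\iota_H$ vanishes identically.

\section{Conclusion}

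We have proved the characterization of Capra-convex sets due to Chancelier,
De~Lara, Le~Franc and Rakotomandimby without appealing to convex duality. Two
properties of the radial projection suffice. Its range is bounded, so that an
averaging argument computes the biconjugate of any indicator function. Its
fibers are the open rays and the origin, so that the outcome can be expressed in
terms of cones.

\appendix
\section{Appendix: proofs}
\label{sec:proofs}

\subsection{Proof of Theorem~\ref{th:main}}
\label{sec:proof_main}

\begin{proof}
  Put $A=\varrho(K)$ and $C=\cco(A)$. Let $x\in\RR^n$ and $s=\varrho(x)$.
  By Definition~\ref{de:capra},
  \begin{equation}
    \label{eq:supinf}
    \iota_K^{cc'}(x)=\sup_{y\in\RR^n}\ \inf_{a\in A}\ \scal{s-a}{y} .
  \end{equation}

  $\bullet$ \emph{If $s\in C$, then $\iota_K^{cc'}(x)=0$.}
  Given~$y$, let $m$ be the infimum in~\eqref{eq:supinf}. The closed convex set
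  $\{z:\scal{s-z}{y}\geq m\}$ contains~$A$, hence contains~$s$. Thus $m\leq0$,
  with equality for $y=0$.

  \smallskip
  $\bullet$ \emph{If $\iota_K^{cc'}(x)<M$ for some real number~$M$, then
  $s\in C$.}
  Start from $y_0=0$. Given~$y_k$, Equation~\eqref{eq:supinf} provides
  $a_k\in A$ with $\scal{s-a_k}{y_k}<M$, and we set $y_{k+1}=y_k+s-a_k$.
  As $s$ and $a_k$ lie in~$B$, whose diameter is~$D$, we have that
  \begin{equation}
    \label{eq:square}
    |y_{k+1}|^2
    =|y_k|^2+2\scal{s-a_k}{y_k}+|s-a_k|^2
    \leq|y_k|^2+2M+D^2 .
  \end{equation}
  Hence $|y_k|^2\leq k(2M+D^2)$, and
  \[
    s-\frac{a_0+\dots+a_{k-1}}{k}=\frac{y_k}{k}\longrightarrow0 ,
    \qquad\text{so that } s\in C .
  \]

  By these two points, $\iota_K^{cc'}$ is the indicator function of the cone
  $L=\varrho^{-1}(C)$. Thus, $K$ is Capra-convex if and only if $K=L$. A cone
  being determined by its image under~$\varrho$, by~\eqref{eq:cones}, this
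  holds if and only if $K$ is a cone and $\varrho(K)=\varrho(L)$. Finally,
  $\varrho(L)=C\cap\Szero$, because the range of~$\varrho$ is~$\Szero$.
\end{proof}

\subsection{Proof of Corollary~\ref{co:rotund}}

We keep the notation $A$ and~$C$. By~\eqref{eq:cones}, Theorem~\ref{th:main}
says that
\begin{equation}
  \label{eq:inclusion}
  \text{a cone } K \text{ is Capra-convex}
  \iff C\cap\Szero\subseteq K .
\end{equation}
For the two corollaries only, we use the fact that the convex hull of a compact
subset of~$\RR^n$ is compact~\cite[Corollary~2.30]{RW}.

\begin{proof}
  $(\Longrightarrow)$ If $K$ is Capra-convex, then $K=\varrho^{-1}(C)$
  by~\S\ref{sec:proof_main}. This gives the first and third conditions
  in~\eqref{eq:conditions}. The second holds because the complement of
  $K\cup\{0\}$ is the open set $\{x\neq0 : x/\|x\|\notin C\}$.

  $(\Longleftarrow)$ Assume~\eqref{eq:conditions}, with $B$ rotund. The set~$A$
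  is the compact set $(K\cup\{0\})\cap S$, possibly with the origin added, so
  that $C=\co(A)$. Let $s\in\Szero\setminus K$. If $s=0$, then $s\notin C$ by
  the third condition. If $s\in S$, then $B\setminus\{s\}$ is convex by
  rotundity and contains~$A$, so that $s\notin C$ again. We conclude
  by~\eqref{eq:inclusion}.
\end{proof}

\subsection{Proof of Corollary~\ref{co:convex}}

\begin{proof}
  A closed convex cone~$K$ contains~$A$, hence~$C$, and~\eqref{eq:inclusion}
  applies.

  If $K$ is pointed, the cone $K'=K\setminus\{0\}$ is convex: an equality
  $tu+(1-t)v=0$, with $u,v\in K'$ and $0<t<1$, would give $-u\in K$. As
  $\varrho(K')=K\cap S$ is compact, we get
  $\cco(\varrho(K'))=\co(K\cap S)\subseteq K'$, and~\eqref{eq:inclusion}
  applies to~$K'$.
\end{proof}

\end{document}
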